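# The Reach of Self-Organized Criticality in Neural Networks with Dynamical Synapses and Unequal Thresholds

Claude

*Autonomous unpublished manuscript*

**Levina, Herrmann and Geisel [1] proposed that depressing synapses make neuronal avalanches [2] critical without tuning. For $N$ fully connected, non-leaky integrate-and-fire neurons with external inputs of size $N^{-w}$, their mean-field theory predicts criticality as $N\to\infty$ whenever the synaptic resource parameter $\alpha$ exceeds one. The prediction has been disputed [3]. We prove it, and determine its limits, for networks whose firing thresholds are drawn once from a density of bounded variation with compact support in $(0,\infty)$, however narrow. For $\alpha>1$, $0<w<1$ and any initial state, the long-time avalanche distribution converges to that of a critical branching process. Up to logarithmic factors, its tail follows the $3/2$ law as far as size $N^{\min(2w,1-w)}$ and no further. Hence none of these drives carries the power law beyond $N^{2/3}$, and $w=1/3$ attains this limit. For $w>1/3$ almost all spikes belong to avalanches on a second scale, $N^{(1+w)/2}$, which the mean-field theory does not contain.**

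With static synapses the avalanche distribution of such networks is known exactly [4], also for unequal weights and thresholds [5], and it is critical only at a tuned coupling. The argument of Ref. [1] replaces dynamical synapses by static ones of the same mean strength and shows that this mean tends to the critical value. This leaves open whether the network stays at the critical point or swings around it. Bonachela et al. [3] found the latter in simulations with identical thresholds. They argued that a non-conserving network with slow loading is not generically critical, and they predicted finite-size corrections of order $N^{-1/3}$.

Later work has treated probabilistic automata with depressing synapses by simulation and mean-field theory [6]. For stochastically firing neurons with depression, a local stability criterion has been proved in the mean-field limit [7]. Self-organized criticality has been proved for mean-field forest fires [8] and frozen percolation [9,10], where the clusters are built from independent random edges. We know of no published proof for the spiking model of Ref. [1], in which avalanches are deterministic and each synapse remembers the spikes of its neuron.

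Here we give such a proof after one modification, a frozen spread of the thresholds. The parameters of depression stay fixed as $N$ grows, and no dynamical noise is added.

Neuron $i$ has a threshold $\theta_i$, a potential $h_i\in[0,\theta_i)$, and a strength $a_i\in[0,\alpha]$ shared by its outgoing synapses ($a_i=uJ_{ji}$ in Ref. [1]). Each neuron receives external kicks, independently, at the times of a Poisson process of rate one. A kick raises its potential by $I=N^{-w}$. One unit of time thus corresponds to $N$ steps in Ref. [1]. When $h_i\ge\theta_i$ the neuron fires:

$$h_i\to h_i-\theta_i,\qquad h_j\to h_j+a_i/N\quad(j=1,\dots,N),\qquad a_i\to(1-u)a_i .\tag{1}$$

Between spikes, $\dot a_i=(\alpha-a_i)/\nu$. Avalanches are instantaneous on this time scale, and the size $L$ of an avalanche is its number of spikes.

Throughout, $\alpha>1$, $0<u<1$, $\nu>0$ and $0<w<1$ are fixed. The thresholds are independent samples from a density $f$ of bounded variation, supported in $[\theta_-,\theta_+]\subset(0,\infty)$. The unit of potential is chosen so that $r(\theta)=f(\theta)/\theta$ is a probability density. A uniform density on a suitable, arbitrarily short interval around $1$ is an example.

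A neuron that fires with period $\Delta$ has, at its spikes, the limiting strength

$$F(\Delta)=\alpha\frac{1-e^{-\Delta/\nu}}{1-(1-u)e^{-\Delta/\nu}}=\alpha-u\alpha\sum_{j\ge1}(1-u)^{j-1}e^{-j\Delta/\nu}.$$

Since $F$ increases from $0$ to $\alpha$, there is a unique $\lambda>0$ with

$$\int F(\lambda\theta)\,r(\theta)\,d\theta=1.\tag{2}$$

Let $p(L)$ be the distribution of the total size of the branching process in which each individual draws $\theta$ from $r$ and has a Poisson number of children with mean $F(\lambda\theta)$. This process is critical by (2), so

$$p(L)\sim\Big(2\pi\int F(\lambda\theta)^2r(\theta)\,d\theta\Big)^{-1/2}L^{-3/2}.$$

We observe the network during $(t_0,t_0+1]$. Let $P_N(L)$ be the expected number of avalanches of size $L$ in this window, divided by the expected number of all avalanches in it. The two theorems hold for almost every sequence of thresholds, uniformly in the initial state and in $t_0\ge N^{16}$. In particular, they hold in every stationary regime. We have not optimized the waiting time or the powers of $\log N$.

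**Theorem 1.** *As $N\to\infty$, $P_N(L)\to p(L)$ for every $L$. The mean avalanche size is $(1+o(1))/(\lambda I)$.*

To describe the finite network, put

$$g=\log N,\qquad \Lambda=N^{\min(2w,\,1-w)},\qquad \Lambda'=N^{(1+w)/2}.$$

Write $a\approx b$ if $g^{-20}\le a/b\le g^{20}$.

**Theorem 2.** *For all large $N$ the following hold.*

*(a) $P_N(L\ge\ell)\approx\ell^{-1/2}$ for $1\le\ell\le g^{-20}\Lambda$.*

*(b) If $w\le1/3$, then $P_N(L\ge\ell)\le g\,(\Lambda/\ell)^{1/2}\,\ell^{-1/2}$ for all $\ell\ge1$.*

*(c) If $w>1/3$, then $P_N(L\ge\ell)\approx\Lambda^{-1/2}$ for $\Lambda\le\ell\le g^{-20}\Lambda'$, and $P_N(L\ge g^{20}\Lambda')\le N^{-10}$. Avalanches with $L\approx\Lambda'$ carry a fraction $1-o(1)$ of the expected number of spikes.*

Beyond $\Lambda$, the tail therefore falls below the power law when the drive is strong and forms a plateau above it when the drive is weak. The exponents $2w$ and $(1+w)/2$, with the crossover at $1/3$, are those that Ráth [9] conjectured for the frozen clusters of mean-field frozen percolation.

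The spread of the thresholds may even vanish in the limit.

**Corollary.** *For the same range of $\alpha,u,\nu,w$ there are networks with $\max_i|\theta_i-1|\to0$ that satisfy Theorem 2 and $P_N(L)\to L^{L-1}e^{-L}/L!$.*

This is the critical law that the mean-field theory of Ref. [1] predicts. The finite-size predictions, however, can differ. That theory uses a static coupling $\alpha_0$ with $1-\alpha_0$ of order $I$. By Stirling's formula, the static distribution [4] is then of order $L^{-3/2}$ up to $\min(N^{2w},N/2)$. For $w\le1/3$ this is the correct range. For $w>1/3$ it exceeds both $\Lambda$ and $\Lambda'$, so the reduction to static synapses fails for these networks.

The mechanism behind Theorem 1 is a linear equation. Let $T(x)$ be the time at which the accumulated recurrent input reaches $x$. Neuron $i$ fires about once whenever $x$ advances by $\theta_i$. The condition that the branching ratio equal one then becomes a renewal equation for $e^{T(x)/\nu}$. With spread thresholds its kernel has a density, and the renewal theorem forces $T$ to become linear. This excludes macroscopic oscillations, whatever the initial state. That weak inhomogeneity can break synchrony is known for pulse-coupled oscillators [11].

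The two bounds on the power law have a heuristic explanation. Avalanches start at rate $M=NI$, while spikes occur at a rate of order $N$. A $3/2$ law reaching size $\ell$ thus needs $M\sqrt\ell\lesssim N$, that is, $\ell\lesssim N^{2w}$. On the other hand, recovery raises the branching ratio from $1$ to $1+\beta$ in a time of order $\beta$. About $M\beta$ avalanches start meanwhile, and each runs away with probability about $\beta$. The overshoot is therefore $\beta\sim M^{-1/2}$. It ends the power law at $\beta^{-2}=N^{1-w}$ and is discharged by an avalanche of size $N\beta=\Lambda'$.

Our results do not cover exactly identical thresholds, for which the renewal kernel is concentrated on the integers and does not damp periodic solutions. They are thus compatible with the simulations of Ref. [3], while showing that dissipation and slow loading do not by themselves prevent criticality. We also do not treat $w\ge1$, leak currents or sparse connectivity.

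To summarize, with spread thresholds and $\alpha>1$, depressing synapses produce a critical thermodynamic limit for every $0<w<1$. Up to logarithms, the largest range of the power law obtainable in this way is $N^{2/3}$.

## Methods

Constants $c,C>0$ and those in $O(\cdot)$ depend only on the fixed parameters and on $f$, and $N$ is large. A quantity is *negligible* if it is at most $e^{-cg^2}$. By the Markov property we may take $t_0=N^{16}$. Put

$$M=NI,\qquad \delta=g^3(I+M^{-1/2}),\qquad \varepsilon=g^3\delta .$$

Then $M\delta^2\ge g^6$, $N\delta^3\ge g^9$ and $\varepsilon\le2g^6\Lambda^{-1/2}$.

**The path of the network.** As for static synapses [5], resets can be removed by working modulo the thresholds. Let $\xi_i(t)$ be $h_i(0)$ plus the external input to neuron $i$ up to time $t$. Let $X(t)$ be the accumulated recurrent input, which is common to all neurons. Neuron $i$ has fired $n_i(t,X(t))$ times, where

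$$n_i(t,x)=\lfloor(\xi_i(t)+x)/\theta_i\rfloor .$$

We call the points of $\theta_i\mathbb Z-\xi_i(t)$ the *levels* of neuron $i$. The field $n_i(t,x)$ does not depend on the synapses.

We resolve each avalanche as in Sellke's construction of an epidemic [12]. Each spike adds its strength to a pool $Q$. The pool is spent by raising $x$ continuously, with $dQ=-N\,dx$, and a neuron fires when $x$ reaches one of its levels. The avalanche ends when $Q=0$. This gives the same result as (1), because both procedures stop at the least input that accounts for all the spikes it causes.

The history is thus a monotone staircase $\Gamma$ in the $(t,x)$ plane, whose vertical segments are the avalanches. Along $\Gamma$,

$$Q=(\text{total strength of all spikes so far})-Nx\ \ge0 .$$

We have $Q=0$ between avalanches and $Q\le\alpha$ at the start of each. Let $T(x)$ be the first time at which $\Gamma$ reaches height $x$, with $T(x)=-\infty$ for $x\le0$.

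A spike of strength $a$ lowers $a_i$ by $ua$, and recovery adds at most $\alpha/\nu$ per unit time. Hence $X$ grows by at most $C(1+s)$ in a time $s$. In particular, avalanches are finite and the relevant heights lie below $N^{17}$. The number of spikes in the window has second moment $O(N^2)$, so events of negligible probability contribute negligibly to the expectations below.

**Uniform counting estimates.** Since $\Gamma$ depends on the kicks, we need estimates that hold at all points at once. Put $s_0=\lambda\theta_-/4$.

**Lemma 1.** *Outside an event of negligible probability, the following hold for all times in $[t_0-g^4,t_0+3]$ and all heights in $[0,N^{17}]$.*

*(i) No neuron receives more than $g^2$ kicks in an interval of length $2\nu g$.*

*(ii) Let $0\le s,z\le1$ and $n=Nz+Ms$. For every monotone $\varphi$ with $|\varphi|\le\alpha$,*

$$\sum_i\varphi(\theta_i)\,[n_i(t+s,x+z)-n_i(t,x)]=n\int\varphi\, r\,d\theta+O(g\sqrt n+g^2).\tag{3}$$

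*(iii) For $t\ge t_0-1$ and $g^{10}\le\ell\le M$, at least $c\ell$ neurons have a level in $(x,x+\ell/N]$ at time $t$ and exactly one kick in $(t-s_0,t]$.*

*Proof.* We use two properties of the thresholds. First, by the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely

$$\frac1N\sum_{i:\,\theta_i\le\vartheta}\frac1{\theta_i}=\int_0^\vartheta r\,d\theta+O(g/\sqrt N)\quad\text{uniformly in }\vartheta.\tag{4}$$

Second, $jI/\theta_i$ lies within $N^{-7}$ of an integer with probability $O(N^{-6})$ for each $j\ge1$. Almost surely, for large $N$, this happens for no $i\le N$ and $j\le N^3$.

The $j$-th Fourier coefficient of $\xi_i(t)/\theta_i$ modulo one has modulus $\exp[-t(1-\cos(2\pi jI/\theta_i))]$. For $1\le j\le N^3$ and $t\ge N^{15}$ this is at most $e^{-N}$. The Erdős–Turán inequality gives

$$\big|\Pr(\xi_i(t)/\theta_i\bmod 1\in J)-|J|\big|\le N^{-2}\quad\text{for every arc }J.\tag{5}$$

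Part (i) is a Poisson tail bound. In (ii) it suffices to treat indicators $\varphi$ of half-lines. For fixed end points, the increments of the $n_i$ are independent. By (5) their means are $(z+Is)/\theta_i+O(N^{-2})$. After truncation at $g^2$ kicks they are bounded by a constant, so their total variance is $O(n+1)$. Bernstein's inequality and (4) give (3) outside an event of negligible probability. Take a union bound over the $N+1$ possible sets of neurons and over end points in a grid of mesh $N^{-2}$. Rounding a general point down to the grid changes the sum by $O(g^2)$, by monotonicity and (3) for one grid cell.

In (iii) the count is a sum of independent indicators. By (5) at time $t-s_0$, its mean is of order $\ell$. A Chernoff bound proves the claim on the grid. Outside an event of negligible probability, the whole network receives at most $g^2$ kicks in each interval of length $N^{-2}$, which extends the claim to all $t$. ∎

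We call the event of Lemma 1 the *good event*. The next argument is deterministic.

**Convergence to the critical state.** Write $\bar a_i=F(\lambda\theta_i)$.

**Lemma 2.** *On the good event, at times in $[t_0-g,t_0+2]$, every spike of neuron $i$ has strength within $\varepsilon$ of $\bar a_i$, every avalanche raises $X$ by at most $C\delta$, and $X(t')-X(t)=(t'-t)/\lambda+O(\varepsilon)$.*

*Proof.* Each step may discard a time $O(g^2)$ at the beginning of the range of Lemma 1.

*Step 1: the branching ratio.* Define

$$A(t,x,\theta)=\alpha-u\alpha\sum_{j\ge1}(1-u)^{j-1}e^{-(t-T(x-j\theta))/\nu},$$

$$\sigma(t,x)=\int A\,r\,d\theta=\alpha-(\alpha-1)\int e^{-(t-T(x-y))/\nu}k(y)\,dy,\tag{6}$$

where

$$k(y)=\frac{u\alpha}{\alpha-1}\sum_{j\ge1}\frac{(1-u)^{j-1}}{j}\,r(y/j).$$

The kernel $k$ has bounded variation, vanishes below $\theta_-$, and is bounded away from zero on some interval $[y_1,y_2]$. The function $A$ is nondecreasing in $t$ and $\theta$ and nonincreasing in $x$. For $x\le X(t)+\theta_-/2$, all the exponentials are at most one. In that region $0\le A\le\alpha$, $\partial_t\sigma=(\alpha-\sigma)/\nu$, and $\sigma$ is Lipschitz in $x$ because $k$ has bounded variation.

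Suppose neuron $i$ fires its $m$-th spike at $(t,x)$. Let $(t_j,x_j)$ be its $j$-th previous spike. Solving the synaptic equation gives the strength

$$a=\alpha-u\alpha\sum_{j=1}^{m-1}(1-u)^{j-1}e^{-(t-t_j)/\nu}-(1-u)^{m-1}(\alpha-a_i(0))e^{-t/\nu}.$$

A threshold is overshot by less than $I$, so

$$|x_j-(x-j\theta_i)-(\xi_i(t)-\xi_i(t_j))|<I .$$

Put $\eta=2Ig^2\le\delta$. Then $t_j\ge T(x-\eta-j\theta_i)$ for all $j<m$, and $T(x-\eta-j\theta_i)=-\infty$ for $j\ge m$. If $t-t_j\le2\nu g$, Lemma 1(i) also gives $t_j\le T(x+\eta-j\theta_i)$. Older spikes and the initial value contribute at most $2\alpha N^{-2}$. Hence

$$A(t,x+\eta,\theta_i)-2\alpha N^{-2}\le a\le A(t,x-\eta,\theta_i).\tag{7}$$

Take points $(t,x)$ and $(t+s,x+z)$ on $\Gamma$ with $s+z\le\delta$, and let $n=Nz+Ms$. The strengths of the spikes between them are bounded below by $A(t,x+z+\eta,\theta_i)-2\alpha N^{-2}$ and above by $A(t+s,x-\eta,\theta_i)$. Both bounds are monotone in $\theta_i$. By (3), the Lipschitz property and $g\sqrt n\le n\delta+g^2/\delta$, the pool changes by

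$$\Delta Q=n\,[\sigma(t,x)-1+O(\delta)]+Ms+O(g^2/\delta).\tag{8}$$

Call such a part of $\Gamma$ a *piece* if $s+z=\delta$. On a piece,

$$n\delta+Ms\ge\min(N\delta^2,M\delta)\ge g^6/\delta,$$

so the last error in (8) is $o(n\delta+Ms)$.

*Step 2: an upper bound on $\sigma$.* Suppose $\sigma>1+C_1\delta$ at a point of $\Gamma$, with $C_1$ large. Applying (8) to the preceding piece shows that $Q>\alpha$ there. Thus $\sigma\le1+C_1\delta$ between avalanches and at the start of each. Since $\sigma$ cannot increase during an avalanche,

$$\sigma\le1+C_1\delta\quad\text{on }\Gamma.\tag{9}$$

An avalanche consists of $O(1/\delta)$ pieces and a remainder. By (8), each raises $Q$ by at most $CN\delta^2$, so $Q\le CN\delta$ everywhere. Also, (6) and (9) imply $t-T(x-\theta_-)\le C$ on $\Gamma$. The path therefore climbs a height $O(g^2)$ in a time $O(g^2)$.

*Step 3: a lower bound on $\sigma$.* Suppose $Q\le Q_*$ throughout, where $Q_*\le CN\delta$. Put $\beta=C_2(\delta+\sqrt{Q_*/N})$ with $C_2$ large. Consider consecutive pieces on which $\sigma\le1-\beta$, with total duration $s$ and total height $z$. Summing (8) gives $-Q_*\le-Nz\beta/2+2Ms$, and so

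$$z\le2\beta+4s/g^3 .$$

Along these pieces $\sigma$ gains at least $(\alpha-1)s/\nu$ and loses at most $Cz$. Its net change is at least $cs-C\beta$. As $\sigma$ is bounded, such a stretch lasts only a bounded time. Once $\sigma$ has reached $1-\beta$, the same estimate prevents it from falling below $1-C\beta$. Hence

$$\sigma=1+O(\beta)\quad\text{on }\Gamma.\tag{10}$$

In particular, the horizontal segments of $\Gamma$ have length $O(\beta)$.

*Step 4: the renewal equation.* By (2), $\kappa(y)=k(y)e^{-\lambda y/\nu}$ is a probability density, and it has an exponential moment. Let $\bar y$ be its mean and $U=\sum_{j\ge0}\kappa^{*j}$ its renewal measure. For any such density, Stone's renewal theorem [13] gives a $\gamma>0$ with

$$\int_0^\infty e^{\gamma z}\,\big|U(dz)-dz/\bar y\big|<\infty.\tag{11}$$

Fix a height $x_0$ and put $V(z)=\exp[(T(x_0+z)-T(x_0)-\lambda z)/\nu]$ for $0\le z\le2g^2$. At the points $(T(x),x)$, equations (6) and (10) read

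$$V(z)=\int_0^zV(z-y)\kappa(y)\,dy+\psi(z)+O(\beta)V(z),$$

where

$$\psi(z)=e^{-\lambda z/\nu}\int_0^\infty e^{-(T(x_0)-T(x_0-y))/\nu}k(y+z)\,dy .$$

The function $\psi$ is Lipschitz, $0\le\psi(z)\le Ce^{-\lambda z/\nu}$, and $\psi(0)=1+O(\beta)$. Thus $V_*=\bar y^{-1}\int_0^\infty\psi$ lies between two positive constants. Convolving with $U$ and using (11),

$$V(z)=V_*+O(e^{-cz})+O(g^2\beta)\sup V .$$

Since $g^2\beta\to0$, we obtain first $\sup V\le C$, and then $V=V_*(1+O(g^2\beta))$ on $[g^2,2g^2]$. The height $x_0$ was arbitrary. For points of $\Gamma$ with $|x'-x|\le g^2$, it follows that

$$t'-t=\lambda(x'-x)+O(g^2\beta).\tag{12}$$

*Step 5: the sharp error.* Step 2 allows $\beta=O(\sqrt\delta)$, so by (12) all avalanches have height $o(1)$. Let $(t,x)$ and $(t,x+z)$ lie in one avalanche. The function $G(y)=e^{-(t-T(y))/\nu}$ is nondecreasing. Restricting the integral in (6) to $[y_1,y_2]$ gives

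$$\begin{aligned}\sigma(t,x)-\sigma(t,x+z)&\ge c\int_{y_1}^{y_2}[G(x+z-y)-G(x-y)]\,dy\\&\ge cz\,[G(x-y_1)-G(x-y_2+z)]\ \ge\ c'z,\end{aligned}$$

where the last inequality uses (12). By (8) and (9), the $j$-th piece of an avalanche changes $Q$ by at most $N\delta^2(C-c'j)$. As $Q\ge0$, the number of pieces is bounded. So every avalanche has height at most $C\delta$, and $Q\le CN\delta^2$.

Repeating Steps 3 and 4 with this bound gives (10) and (12) with $\beta=O(\delta)$. Inserting (12) into (7) gives $a=\bar a_i+O(g^2\delta)$, since the terms with $j\theta_i>g^2/2$ are negligible. ∎

Several consequences follow on the good event. No neuron fires twice in an avalanche. The total strength $Y$ of an avalanche satisfies $cL\le Y\le\alpha L$, and $L\le CN\delta$. By (2), (3) and Lemma 2, on any part of $\Gamma$ with $s,z\le1$,

$$\Delta Q=Ms+O(\varepsilon n+g\sqrt n+g^2).\tag{13}$$

Avalanches start at a rate equal to the number of levels in $(X,X+I]$, which is $M+O(g\sqrt M)$. The expected numbers of avalanches and spikes in the window are therefore $(1+o(1))M$ and $(1+o(1))N/\lambda$. This proves the formula for the mean size in Theorem 1. Markov's inequality then gives Theorem 2(b).

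**Upper bound on the tail.** The counting estimates leave open that a long avalanche might tend to stop just where another is ready to start. We exclude this by resampling recent kicks.

Let $q(\ell)$ be the expected number of avalanches in the window with $Y>\ell$. Fix $g^{10}\le\ell\le M/3$ and put $D=\sqrt\ell/g^2$. Suppose a kick to neuron $i_0$ starts an avalanche at time $t$. Using the state just before the kick, define

$$d_i=N(\theta_i-h_i),\qquad S(y)=a_{i_0}+\sum_{i\ne i_0:\ d_i\le y}a_i-y .$$

The first zero of $S$ is at most $Y$, and it equals $Y$ on the good event. Call the avalanche *deep* if $S(y)\le-D$ for some $y\le Y+2\ell$.

Consider a deep avalanche on the good event, and let $x_1=X(t-)+y/N$ for such a $y$. At most $3\ell\le M$ neurons have a level in $(X(t),x_1]$. Their total strength falls short of $N(x_1-X(t))$ by at least $D$. Within a time $s\le1$ they recover by at most $CMs$ in total. By (3), kicks bring at most $2Ms+Cg^2$ further levels down to height $x_1$ or below. Since $Q\ge0$ and $D\ge g^3$, the path needs a time of at least $cD/M$ to reach $x_1$. No avalanche with $Y>2\ell$ can occur sooner. Hence the window contains at most $CM/D$ deep avalanches with $Y>2\ell$.

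For the remaining avalanches, let $J_m=(m\ell,(m+1)\ell]$, and consider $2\le m\le CN\delta/\ell$. Let $E_m$ be the event that $S>0$ on $[0,(m-1)\ell]$ and $S\le0$ somewhere in $J_m\cup J_{m+1}$. Define $E_m'$ in the same way, with $S\le-D$ in place of $S\le0$. On the good event, an avalanche with $Y\in J_m$ that is not deep belongs to $E_m\setminus E_m'$.

The kicks are Poisson. The expected number of avalanches with a property of the preceding history is therefore obtained by fixing $t$ and $i_0$, taking the probability of that property together with $\{d_{i_0}\le M\}$, summing over $i_0$, and integrating over $t$.

Fix $t$, $i_0$ and $m$. Call a neuron *silent* if it does not fire in $(t-s_0,t)$. Condition on the state at time $t-s_0$, on the set of silent neurons, and on the kicks to all other neurons. Silent neurons do not act on the network, so these data determine $X$ and all strengths up to time $t$. A silent neuron that receives $K_i$ kicks has $d_i=d_i^0-MK_i$, with $d_i^0$ determined. Potentials only increase between spikes, so the only constraint on its kicks is $d_i>0$. The $K_i$ are thus independent Poisson variables of mean $s_0$, each conditioned on $d_i>0$.

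Let $\mathcal B$ be the set of silent neurons $i\ne i_0$ with $K_i\le1$ and $d_i^0-M\in J_{m-1}$. Condition also on $\mathcal B$ and on the $K_i$ outside $\mathcal B$. This determines $d_{i_0}$. The $K_i$ in $\mathcal B$ are now independent Bernoulli variables with parameter $s_0/(1+s_0)$. If $K_i=0$, then $d_i$ lies beyond $J_{m+1}$, because $M\ge3\ell$. Hence $S$ is determined on $[0,(m-1)\ell]$, while on $J_m\cup J_{m+1}$ it is a determined function plus

$$\sum_{i\in\mathcal B}a_iK_i,\qquad\text{where } a_i\ge\alpha(1-e^{-s_0/\nu}).\tag{14}$$

On the good event, a neuron that fired during the last $s_0$ units of time has potential at most $\theta_-/4+o(1)$. Every neuron with $d_i\in J_{m-1}$ is therefore silent, and Lemma 1(iii) gives $|\mathcal B|\ge c\ell$. We may restrict attention to conditionings with this property.

We use a random ordering, as in Lubell's proof of Sperner's theorem [14]. Order $\mathcal B$ uniformly at random and set $K_i=1$ for its first $B$ members, where $B$ is an independent binomial variable. Given the order, (14) increases by at least a constant whenever $B$ increases by one. So $E_m$ has the form $\{B\le B_0\}$, and $E_m\setminus E_m'$ allows at most $CD$ values of $B$.

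With $n=|\mathcal B|$, every integer $j$ satisfies

$$\Pr(B=j)\le\frac{Cg}{\sqrt n}\Pr(B\le j)+2e^{-2g^2}.$$

Indeed, if $j$ is more than $g\sqrt n$ from the mean, this is Hoeffding's inequality. Otherwise, ratios of consecutive probabilities near $j$ are $1+O(g/\sqrt n)$, so each of the $\lfloor\sqrt n/g\rfloor$ values below $j$ has probability at least $c\Pr(B=j)$.

The conditional probability of $E_m\setminus E_m'$ is consequently at most $C/g$ times that of $E_m$, up to a negligible term. On $E_m$ the first zero of $S$ lies in $J_{m-1}\cup J_m\cup J_{m+1}$. Thus at most three of the $E_m$ occur, and each implies $Y>\ell$. Summing over $m$ and $i_0$, integrating over $t$ and adding the deep avalanches gives

$$q(2\ell)\le\frac{Cg^2M}{\sqrt\ell}+\frac Cg\,q(\ell).$$

The bound $q(\ell)\le3g^5M/\sqrt\ell$ is trivial for $\ell\le2g^{10}$, and induction extends it to $\ell\le2M/3$. Therefore

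$$P_N(L\ge\ell)\le Cg^5\min(\ell,M)^{-1/2}\qquad\text{for all }\ell\ge1.\tag{15}$$

**Lower bounds on the tail.** Fix $g^{10}\le\ell\le g^{-16}\Lambda$, so that $\varepsilon\sqrt\ell\le2g^{-2}$. Cut the window into intervals $(t,t+s]$ with $s=g^3\sqrt\ell/M$, and cut the heights into cells of length $\ell/N$. For a given interval and cell, sum $\bar a_i$ over the neurons that have a level in the cell at time $t$ and receive no kick in $(t,t+s]$. Call the cell *rich* if this sum is at least $\ell+2\sqrt\ell$.

By (4) and (5), the sum has mean $\ell+o(\sqrt\ell)$ and variance of order $\ell$. By the Berry–Esseen theorem, a cell is rich with probability at least $c$. Each neuron contributes to at most one of $\lceil g^2\rceil$ consecutive cells, and the neurons are independent. Increasing functions of the contents of different cells are then negatively associated [15], so the probability that none of these cells is rich is at most $(1-c)^{g^2}$. By a union bound, we may assume that every such run contains a rich cell, for every interval.

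Over one interval $\Delta Q=0$, and (13) gives

$$g^3\sqrt\ell\le C(\varepsilon n+g\sqrt n+g^2).$$

This forces $n>g^3\ell$, so $\Gamma$ crosses a rich cell during the interval. The neurons counted for that cell fire during the crossing. At its end,

$$Q\ge(1-C\varepsilon)(\ell+2\sqrt\ell)-\ell\ge\sqrt\ell .$$

Applying (13) from the start of the current avalanche to this point shows that $Y>\ell/g^3$. Every interval thus contains an avalanche of size at least $\ell/g^4$, and

$$P_N(L\ge\ell/g^4)\ge cg^{-3}\ell^{-1/2}.$$

It follows that $P_N(L\ge\ell)\ge cg^{-8}\ell^{-1/2}$ for $1\le\ell\le g^{-20}\Lambda$. With (15), this proves Theorem 2(a).

Now let $w>1/3$. Then $\Lambda=M$ and $\Lambda'=N/\sqrt M$, and on the good event all sizes are at most $CN\delta\le C'g^3\Lambda'$. By (15), sizes below $g^{-6}\Lambda'$ contribute at most $CN/(gM)$ to the mean size. The mean size is $(1+o(1))N/(\lambda M)$. Almost all of it therefore comes from sizes between $g^{-6}\Lambda'$ and $C'g^3\Lambda'$, and

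$$P_N(L\ge g^{-6}\Lambda')\ge\frac{cN/M}{g^3\Lambda'}=cg^{-3}\Lambda^{-1/2}.$$

With (15), this proves Theorem 2(c). ∎

**The limit law.** Fix a size $L$ and $\zeta>0$. Put $H=\lceil g^2\rceil$ and $R=\lceil g^{23}\rceil$. Cut the window into intervals of length $H/M$, and let $(t,t+H/M]$ be a uniformly chosen one. We compare the avalanches in this interval with those of a frozen system.

Take $x\in N^{-2}\mathbb Z\cap[0,N^{17}]$ and $b_0\in N^{-1}\mathbb Z\cap[0,g^3]$. List the levels above $x$ at time $t$ as $x+d_1/N\le x+d_2/N\le\cdots$. Let $W_m$ be the sum of the $\bar a_i$ belonging to the first $m$ of them. Let $b_1,b_2,\dots$ be independent copies of $F(\lambda\theta)$ with $\theta$ drawn from $r$, independent of the history up to $t$. With $m_0=0$, define

$$m_j=\min\{m\ge0:\ b_0+\dots+b_j+W_m<d_{m+1}\},\qquad L_j=1+m_j-m_{j-1}.\tag{16}$$

Reveal the levels in increasing order, only as far as (16) requires. Suppose $2\le j\le2H$ and $m_{j-1}\le R$. The unrevealed neurons are independent, each conditioned only on having no level in a stretch of length $O(R/N)$. By (4), (5) and Poisson approximation, their levels in any further bounded range of $d$ converge to a Poisson process of intensity one, with independent thresholds of density $r$. The convergence is uniform in the revealed data. The conditional probability of $L_j=L$ is thus $p(L)+o(1)$.

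By Azuma's inequality, the event that

$$m_j\le R\quad\text{and}\quad\big|\#\{l\le j:L_l=L\}-jp(L)\big|>\zeta H\quad\text{for some }j\le2H\tag{17}$$

has probability at most $2e^{-c\zeta^2g^2}$. There are polynomially many pairs $(x,b_0)$. By Markov's inequality, with probability $1-o(1)$ the conditional probability of (17), given the history up to $t$, is at most $1/N$ for all pairs simultaneously. So (17) has probability $o(1)$ even when the pair is chosen as a function of that history.

Choose $x$ to be the first grid point at or above $X(t)$. Choose $b_0$ to be the rounded sum of $\bar a_i$ over the $O(g^2)$ neurons with a level in $(X(t),x]$. These neurons fire in the first avalanche. With probability $1-o(1)$, the following three statements hold.

1. The interval contains at most $2H$ avalanches, each of size below $g^{20}$, and hence at most $R$ spikes. This follows from the avalanche rate and from (15), which bounds the expected number of larger avalanches by $CHg^{-5}$.

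2. No kick in the interval moves a level within, into or out of $(X(t),x+2R/N]$. By (3), this stretch contains the first $R+1$ listed levels, and such kicks have rate $O(R)$, while $RH/M\to0$.

3. The first spike of the $j$-th avalanche has strength within $\varepsilon+M^{-1/4}$ of $b_j$, for each avalanche in the interval. To arrange this, note that the triggering neuron is uniform among those with a level in $(X,X+I]$. By (3), the distribution function of their thresholds is within $O(g/\sqrt M)$ of that of $r$. Successive quantile couplings produce $b_j$ with the required joint law, each within mean distance $O(g/\sqrt M)$ of the $\bar a_i$ of the triggering neuron. Now apply Lemma 2 and Markov's inequality.

When these statements hold, the true avalanches obey (16) with the left side of the inequality changed by at most $\chi=CR(\varepsilon+M^{-1/4})$. The variable $b_1$ has a bounded density, because $r$ is bounded and $F'>0$. The probability that

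$$|b_0+\dots+b_j+W_m-d_{m+1}|\le\chi\quad\text{for some }1\le j\le2H,\ m\le R$$

is therefore $O(HR\chi)=o(1)$. Otherwise, all true avalanche sizes after the first equal the $L_j$.

The number of avalanches in the interval, divided by $H$, has bounded second moment. The exceptional events thus contribute $o(H)$ to the expected counts. Averaging over the intervals gives $|P_N(L)-p(L)|\le\zeta+o(1)$. Since $\zeta$ is arbitrary, Theorem 1 follows. ∎

**Vanishing spread.** For each $m\ge2$, choose an admissible density supported in $[1-1/m,1+1/m]$, and a sequence of thresholds for which both theorems hold. As $m\to\infty$, the corresponding $\lambda$ converges to $F^{-1}(1)$. Hence the offspring law tends to the Poisson law of mean one, and the limit law $p_m(L)$ tends to $L^{L-1}e^{-L}/L!$.

Choose $N_m$ increasing so fast that, for $N\ge N_m$, the $m$-th network satisfies Theorem 2 with its $o(1)$ term below $1/m$, and $|P_N(L)-p_m(L)|\le1/m$ for $L\le m$. Using the $m$-th sequence for $N_m\le N<N_{m+1}$ proves the Corollary. ∎
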